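# An integral test for optimality along a sequence of horizons in randomly perturbed control problems on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite horizon problems with free right end on the $d$-dimensional torus, with dynamics $\dot x=u$ and unconstrained control. The integrand is smooth, has quadratic growth, and is uniformly strongly concave in $u$. It is perturbed by a smooth nondegenerate Gaussian function of time and state, whose variance may be arbitrarily small. Neither stationarity nor concavity in the state is assumed. Let $\varepsilon(T)$ decrease to zero. We prove that a control which is $\varepsilon(T)$-optimal for an unbounded set of horizons $T$ exists with probability one if $\int^\infty\varepsilon(T)^{(d-1)/2}dT$ diverges, and with probability zero otherwise. In this class, therefore, a strictly optimal control almost surely exists for $d=1$ and almost surely does not exist for $d\ge2$. A weakly uniformly overtaking optimal control almost surely exists, and is unique, in every dimension. The same test decides how fast the adjoint variable can approach zero along a sequence of horizons. An example is discussed.

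*Keywords:* infinite horizon problem, strictly optimal control, transversality condition, Pontryagin maximum principle, random perturbation, Khintchine-type theorem.

*MSC:* 49K15, 49J55, 60F20.

## § 1. Definitions and notation

Let $\mathbb T=[0,\infty)$ and $\mathbb X=\mathbb R^d/\mathbb Z^d$. We maximize, as $T\to\infty$, the functional
$$J[u](T)=\int_0^T g(t,x(t),u(t))\,dt,\qquad g(t,x,u)=g_0(t,x,u)+F(t,x), \tag{1.1}$$
along the trajectories of
$$\dot x=u,\qquad x(0)=x_*,\qquad u\in L^2_{\rm loc}(\mathbb T,\mathbb R^d). \tag{1.2}$$
The function $g_0$ and the point $x_*\in\mathbb X$ are fixed, and $F$ is random. We assume throughout that the following conditions hold for some constants $C_0\ge1$ and $s\in\mathbb N$.

**(G)** The function $g_0$ is of class $C^3$ on $\mathbb T\times\mathbb X\times\mathbb R^d$. It is bounded by $C_0(1+|u|^2)$, and so are its derivatives of order at most three. Moreover, $C_0^{-1}\mathrm{Id}\le-\partial_u^2g_0\le C_0\mathrm{Id}$.

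**(F1)** $F$ is a centered Gaussian element of $C^3(\mathbb T\times\mathbb X)$, and $\sup_n\mathbb E\|F\|_{C^3([n,n+1]\times\mathbb X)}<\infty$.

**(F2)** Every smooth function $h(t,x)$ supported in a time interval of length at most one inside $(0,\infty)$ belongs to the Cameron–Martin space $\mathcal C$ of $F$, and $\|h\|_{\mathcal C}\le C_0\|h\|_{C^s}$.

Condition (F2) is what we mean by nondegeneracy. Both conditions on $F$ persist, with other constants, when $F$ is multiplied by a positive number. An explicit field is given in § 6. Taking the velocity as the new control, one sees that (G) covers systems $\dot x=f(t,x)+B(t,x)v$ with reward $q(t,x)-|v|^2/2$, provided $f,q,B,B^{-1}$ are bounded in $C^3$.

The *regret* of a control at horizon $T$ is
$$R[u](T)=\sup_vJ[v](T)-J[u](T).$$
Following [12], a control is *strictly optimal* if $R[u](\tau_n)=0$ for some sequence $\tau_n\to\infty$. It is *weakly uniformly overtaking optimal* if $R[u](\tau_n)\to0$ for some such sequence [3, 13]. Other criteria are compared in [3, 4].

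Let $W(t,x;t',y)$ be the largest payoff over $[t,t']$ of a path from $x$ to $y$. A control is *finitely optimal* [9] if $J[u](T)=W(0,x_*;T,x(T))$ for all $T>0$. The defect in this equality is nondecreasing in $T$ and does not exceed $R[u](T)$. Hence
$$\liminf_{T\to\infty}R[u](T)=0\quad\Longrightarrow\quad u\text{ is finitely optimal}. \tag{1.3}$$

For $y\in\mathbb X$, let $|y|$ be the distance from $y$ to $0$, and put
$$S(y)=\Big(\frac{\sin2\pi y_i}{2\pi}\Big)_{i=1}^d,\qquad D(y)=\sum_{i=1}^d(1-\cos2\pi y_i).$$
Then $|S(y)|\le|y|$ and $D(y)\ge8|y|^2$. The letters $C,c$ denote positive constants that may change from line to line. We put $r^0=1$ for all $r\ge0$.

We need two facts about Gaussian measures [1]. First, by (F1), the variables
$$K_n=1+\|F\|_{C^3([n-2,n+3]\times\mathbb X)},\qquad n\ge2,$$
have moments of every order that are bounded uniformly in $n$. Second, for a Borel set $\mathcal A$ and $h\in\mathcal C$, the Cameron–Martin formula reads
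$$\mathbb P(F\in\mathcal A)=\mathbb E\big[\mathbf 1_{\mathcal A}(F+h)\,e^{-\hat h-\|h\|_{\mathcal C}^2/2}\big]. \tag{1.4}$$
Here $\hat h$ is a centered Gaussian variable with variance $\|h\|^2_{\mathcal C}$, depending linearly on $h$.

Let $\mathcal F_n$ be the $\sigma$-algebra generated by the restriction of $F$ to $t\le n$. Its events are unchanged by shifts $h$ supported in $t>n$.

## § 2. Relations of the maximum principle and the integral test

The control is unconstrained, so the maximum principle holds in normal form, and the process determines its adjoint variable:
$$\psi=-g_u(t,x,u),\qquad \dot\psi=-g_x(t,x,u). \tag{2.1}$$
With $H(t,x,\psi)=\max_u(\psi u+g(t,x,u))$, the point $z=(x,\psi)$ solves
$$\dot x=H_\psi,\qquad\dot\psi=-H_x. \tag{2.2}$$
We call the solutions of (2.2) *extremals*.

Halkin [9] showed that these relations are necessary for finite optimality, and that they need not be accompanied by $\psi(t)\to0$. Khlopin supplied boundary conditions at infinity for strictly optimal controls [12], for weakly uniformly overtaking optimal controls [13], and for weaker criteria [14]. In these works the optimal control is assumed to exist.

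If a control is optimal at horizon $\tau_n$, then $\psi(\tau_n)=0$. This is a system of $d$ equations for the single unknown $\tau_n$. At the end of [12, § 3], this overdetermination is proposed as the reason why strictly optimal controls are rare. The count does not say whether such controls exist when $d=1$, or how much regret must be tolerated when $d\ge2$. Nor does a zero of $\psi$ imply optimality when the integrand is not concave in the state. The following theorem answers both questions for problem (1.1), (1.2).

**Theorem 1.** *Assume* (G), (F1), (F2). *Almost surely there is exactly one finitely optimal control $u^0$; let $\psi^0$ be its adjoint variable. Fix a nonincreasing function $\varepsilon:\mathbb T\to[0,1]$ that tends to zero, and consider*
$$\int_0^\infty\varepsilon(T)^{(d-1)/2}\,dT. \tag{2.3}$$

*1) If* (2.3) *diverges, then almost surely there is a sequence $\tau_n\to\infty$ such that*
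$$R[u^0](\tau_n)\le\varepsilon(\tau_n),\qquad|\psi^0(\tau_n)|^2\le\varepsilon(\tau_n).$$

*2) If* (2.3) *converges, then almost surely every control $u$ satisfies $R[u](T)>\varepsilon(T)$ for all sufficiently large $T$. Also $|\psi^0(T)|^2>\varepsilon(T)$ for all sufficiently large $T$.*

Controls and horizons may depend on the whole realization of $F$. The theorem thus describes almost every member of a family of deterministic problems. It is proved in §§ 3–5.

**Corollary 1.** *Under* (G), (F1), (F2), *the following statements hold almost surely.*

*1) A strictly optimal control exists if $d=1$, and does not exist if $d\ge2$.*

*2) For every $d$, the control $u^0$ is the unique weakly uniformly overtaking optimal control. There is a sequence $\tau_n\to\infty$ with $R[u^0](\tau_n)\to0$ and*
$$\psi^0(0)=\lim_{n\to\infty}\int_0^{\tau_n}g_x(t,x^0(t),u^0(t))\,dt .$$

*3) If $d\ge2$, then*
$$\limsup_{T\to\infty}\frac{-\ln R[u^0](T)}{\ln T}=\frac2{d-1},\qquad\limsup_{T\to\infty}\frac{-\ln|\psi^0(T)|}{\ln T}=\frac1{d-1}.$$

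*Proof.* Apply Theorem 1 to $\varepsilon\equiv0$ and to $\varepsilon(T)=\min(1,T^{-\alpha})$ for rational $\alpha>0$. Then use (1.3) and (2.1). ∎

The formula in item 2 is the one obtained for strictly optimal controls in [12, Proposition 1]. In our class it remains valid in the dimensions where such controls do not exist.

The test is modeled on those of Khintchine [11] and of Dvoretzky and Erdős [7]. Uniqueness of one-sided minimizers under stationary kicked or white forcing is due to E, Khanin, Mazel and Sinai [8] and to Iturriaga and Khanin [10]. In § 3 we adapt the "narrow place" argument from that literature, together with Mañé's convexity argument [15]. The main new steps are the matching probability estimates of §§ 4 and 5. The upper estimate averages over finitely many parameters, in the spirit of Wegner [16]. The lower estimate uses contact sets, as in the Alexandrov–Bakelman–Pucci method [2].

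We begin with deterministic bounds.

**Lemma 1.** *There are constants $C_1,C$ with the following property. Let $n\ge2$, $K_n\le K$, and $M=CK^4\ge\max(C_1K,K)$.*

*a) A process that is optimal with fixed ends on an interval $[t_1,t_2]\subset[n-2,n+3]$ of length at least one is an extremal, and satisfies $|u|+|\psi|\le C_1K$.*

*b) For $t\in[n-2,n+3]$ and $|\psi|\le C_1K$, the right-hand side of* (2.2) *is bounded by $M$ and is $M$-Lipschitz in $z$.*

*c) For the process in a) and every Lipschitz $\delta:[t_1,t_2]\to\mathbb R^d$ with $|\dot\delta|\le1$,*
$$\int_{t_1}^{t_2}\big[g(t,x+\delta,u+\dot\delta)-g(t,x,u)\big]dt\ge-\psi\delta\Big|_{t_1}^{t_2}-M\int_{t_1}^{t_2}(|\delta|^2+|\dot\delta|^2)\,dt. \tag{2.4}$$

*Proof.* By (G), $-C(1+|u|^2)\le g_0\le C-c|u|^2$ and $|g_u|\le C(1+|u|)$. Maximizers exist by Tonelli's theorem. The growth bounds on $g_x$ and $g_u$ allow differentiation under the integral, so maximizers satisfy (2.1); see [6, Ch. 16].

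On each unit subinterval, comparison with a straight path gives $\int|u|^2\le CK$. The function $e=g_0+\psi u$ lies between $c|u|^2-C$ and $C(1+|u|^2)$, and it satisfies $\dot e=\partial_tg_0-F_xu$. Gronwall's inequality gives a).

For $|u|\le CK$, the second derivatives of $g$ are $O(K^2)$. Those of $H$ are therefore $O(K^4)$, which gives b). Finally, c) follows from Taylor's formula, since $g_x\delta+g_u\dot\delta=-\frac d{dt}(\psi\delta)$. ∎

Let $u$ be finitely optimal and $T\in[n,n+1]$. Taking $\delta(t)=-(t-T+1)\psi(T)/(4M)$ on $[T-1,T]$ in (2.4), we obtain
$$|\psi(T)|^2\le8M\,R[u](T). \tag{2.5}$$
Linear variations also show that the functions $w_n=W(0,x_*;n,\cdot)$ and $W(n+1,\cdot\,;T,y)$, $T\ge n+2$, have the following property: for each $x$ there is $p$, with $|p|\le M$, such that
$$w(x+e)\ge w(x)+pe-2M|e|^2\qquad(e\in\mathbb R^d,\ |e|\le1). \tag{2.6}$$
This property passes to uniform limits. For the same reason, $W$ is continuous in its endpoints on intervals of length at least one.

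By Lemma 1, finite-horizon optimal processes have a subsequence that converges locally uniformly, together with the controls. Its limit is finitely optimal. Thus a finitely optimal control exists for every realization of $F$.

## § 3. Uniqueness of the finitely optimal control

The next observation takes the place of independence.

**Lemma 2.** *Let $A$ be an event. Suppose that for each $\kappa>0$ there is $c(\kappa)>0$ such that $\mathbb P(A\cap B)\ge c(\kappa)$ whenever $B\in\bigcup_n\mathcal F_n$ and $\mathbb P(B)\ge\kappa$. Then $\mathbb P(A)=1$.*

*Proof.* Otherwise put $2\kappa=1-\mathbb P(A)$, and approximate the complement of $A$ in probability by events $B\in\bigcup_n\mathcal F_n$. Then eventually $\mathbb P(B)\ge\kappa$, while $\mathbb P(A\cap B)\to0$. ∎

Call an integer $n\ge2$ *$\beta$-narrow* if, for all $x,y\in\mathbb X$,
$$W(n-1,x;n+2,y)\le W(n-1,x;n+\tfrac12,0)+W(n+\tfrac12,0;n+2,y)+\beta .$$
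Let $\Omega_0$ be the set of $F$ that have infinitely many $\beta$-narrow integers for every $\beta>0$. This set is Borel, and it is invariant under changes of $F$ on bounded time intervals.

**Lemma 3.** $\mathbb P(\Omega_0)=1$.

*Proof.* Fix $K$ and $\beta$. Let $\theta\in C_c^\infty(0,1)$ be nonnegative and equal to $1$ on $[1/4,3/4]$. Put $h=-\Lambda\theta(t-n)D(x)$. We claim that if $\Lambda=\Lambda(K,\beta)$ is large and $K_n(F)\le K$, then $n$ is $\beta$-narrow for $F+h$. In proving this we allow constants to depend on $K$.

Take an optimal path for $F+h$ on $[n-1,n+2]$ with given ends. Comparison with a path that rests at $0$ during $[n,n+1]$ gives
$$\int_{n-1}^{n+2}|u|^2dt+\Lambda\int_{n+1/4}^{n+3/4}|x|^2dt\le C.$$
These paths are uniformly Hölder continuous. Hence $|x(t)|\le\rho<1/4$ on $[n+1/4,n+3/4]$, where $\rho=\rho(\Lambda,K)>0$ tends to zero as $\Lambda\to\infty$.

On that interval, identify $x(t)$ with its lift near $0$ and replace it by $m(t)x(t)$, where $m(t)=\min(1,|t-n-1/2|/\rho)$. The new path passes through $0$ at time $n+1/2$, and its payoff from $h$ is no smaller. Concavity in $u$ and the upper bound on $g$ give
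$$g(t,x,mu)\ge mg(t,x,u)+(1-m)g(t,x,0)\ge g(t,x,u)-C.$$
Since $|\dot mx|\le1$, it follows that
$$g(t,mx,mu+\dot mx)\ge g(t,x,u)-C(1+|u|)-C\rho(1+|u|^2).$$
The paths differ only on an interval of length $2\rho$, so the total loss is at most $C\sqrt\rho$. This proves the claim.

Now let $B\in\mathcal F_N$, $\mathbb P(B)\ge\kappa$, and $n\ge\max(N,2)$. Choose $K$, then $\Lambda$, then $L$, all independent of $n$ and $B$, so that $B\cap\{K_n\le K,\ |\hat h|\le L\}$ has probability at least $\kappa/2$. By (1.4) and (F2),
$$\mathbb P(B\cap\{n\text{ is }\beta\text{-narrow}\})\ge c(\kappa,\beta).$$
The same bound holds for the upper limit of these events. Lemma 2, applied for $\beta=1,1/2,1/3,\dots$, completes the proof. ∎

Let $F\in\Omega_0$ and $N\in\mathbb N$. Suppose that $n$ is $\beta$-narrow and $[n-1,n+2]\subset[N,T]$. Then
$$0\le W(N,x;T,y)-W(N,x;n+\tfrac12,0)-W(n+\tfrac12,0;T,y)\le\beta .$$
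Hence the limit
$$b_N(x)=\lim_{T\to\infty}\big[W(N,x;T,y)-W(N,0;T,y)\big]$$
exists uniformly in $x,y$ and does not depend on $y$. The function $b_N$ is continuous, and it depends only on the restriction of $F$ to $t\ge N$.

A finitely optimal process $(x,u)$ maximizes $J[\tilde u](N)+W(N,\tilde x(N);T,x(T))$ over all processes $(\tilde x,\tilde u)$. Letting $T\to\infty$, we see that it solves the problem
$$J[\tilde u](N)+b_N(\tilde x(N))\to\max. \tag{3.1}$$
Denote the value of (3.1) by $\Phi_N(F)$.

**Proposition 1.** *Almost surely the finitely optimal control is unique.*

*Proof.* Let $h$ be as in (F2) and supported in $0<t<N$. For $F\in\Omega_0$, the function $a\mapsto\Phi_N(F+ah)$ is convex, so it is differentiable outside a countable set. Average (1.4) over the shifts $ah$, $a\in[0,1]$. It follows that this function is almost surely differentiable at $a=0$. In that case $\int h(t,x(t))\,dt$ equals the derivative for every solution of (3.1). Countably many such $h$ separate continuous paths on $[0,N]$, and $N$ is arbitrary. ∎

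## § 4. The upper estimate

For $n\ge2$ and $r\in[0,1]$, consider the inequalities
$$|\psi(T)|\le r,\qquad R[u](T)\le r^2. \tag{4.1}$$
Let $A_n(r)$ be the set of $F\in\Omega_0$ for which some finitely optimal process satisfies both of them at some $T\in[n,n+1]$. Define $A_n^*(r)$ in the same way, requiring at least one of them. The compactness provided by Lemma 1 shows that these sets are relatively closed in $\Omega_0$. In particular, they are Borel.

**Proposition 2.** *There is $C$ such that, for all $r,r'\in[0,1]$ and all $n,m\ge2$ with $|n-m|\ge6$,*
$$\mathbb P(A_n^*(r))\le Cr^{d-1},\qquad\mathbb P(A_n^*(r)\cap A_m^*(r'))\le C(rr')^{d-1}.$$

*Proof.* We may assume $r,r'>0$. We first treat one interval.

*Localization.* Fix $K\ge1$ and take $M$ from Lemma 1. Put
$$\ell=\frac1{100M},\qquad\nu=\frac{\ell}{6M},\qquad\eta=\frac{c_1\nu}M,$$
where $c_1\in(0,1)$ is a sufficiently small constant. For $t_0\in[n,n+1]$ and $\zeta\in\mathbb X$, let $\mathcal A$ be the set of $F\in\Omega_0$ such that $K_n\le K$ and some finitely optimal process satisfies
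$$|x(t_0)-\zeta|\le\tfrac18,\qquad\min_{|T-t_0|\le\ell}|\psi(T)|\le3Mr. \tag{4.2}$$
By (2.5), the event $A_n^*(r)\cap\{K_n\le K\}$ is covered by at most $CM$ such sets.

Fix a smooth map $\varphi:\mathbb X\to\mathbb R^d$ with $\varphi(y)=y$ for $|y|\le1/4$. By rescaling a fixed bump, obtain smooth probability densities $\theta_-$ and $\theta_+$ supported in $[t_0-\ell-\eta,t_0-\ell]$ and $[t_0+\ell,t_0+\ell+\eta]$, respectively. For $a=(a_-,a_+)\in\mathbb R^{2d}$, set
$$h_a(t,x)=\sum_\pm\theta_\pm(t)\,a_\pm\cdot\varphi(x-\zeta),\qquad Y_\pm[x]=\int\theta_\pm(t)\varphi(x(t)-\zeta)\,dt.$$
Adding $h_a$ to $F$ adds $a\cdot Y[x]$ to the payoff.

*The phase point determines the parameter.* Fix $F$. Suppose that $F+h_a$ and $F+h_{\tilde a}$ both belong to $\mathcal A$, with extremals $z$ and $\tilde z$ satisfying (4.2). We show that
$$|\tilde a-a|\le C\nu^{-1}|\tilde z(t_0)-z(t_0)|. \tag{4.3}$$

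Put $\Delta=\tilde a-a$. Both potentials have $K_n\le K$, and $\max\theta_\pm\ge1/\eta$. Therefore $|\Delta|\le CK\eta\le1$.

Let $\delta$ be the piecewise linear function that vanishes at $t_0$ and for $|t-t_0|\ge3\ell$, and equals $\nu\Delta_\pm$ on $t_0\pm[\ell,2\ell]$. Then
$$|\dot\delta|\le1,\qquad M\int(|\delta|^2+|\dot\delta|^2)\,dt\le\frac{3M\nu^2}{\ell}|\Delta|^2=\frac\nu2|\Delta|^2.$$
For $|t-t_0|\le3\ell$, the paths $x$, $x+\delta$ and $\tilde x$ stay within $1/4$ of $\zeta$. In particular, $Y[x+\delta]=Y[x]+\nu\Delta$.

Take $N>n+3$, so that $b_N$ does not depend on $a$. Test (3.1) for the parameter $\tilde a$ with the path $x+\delta$, using (2.4). Then test it for the parameter $a$ with the path $\tilde x$. This gives
$$\Phi_N(F+h_{\tilde a})\ge\Phi_N(F+h_a)+\Delta\cdot Y[x]+\tfrac\nu2|\Delta|^2,$$
$$\Phi_N(F+h_a)\ge\Phi_N(F+h_{\tilde a})-\Delta\cdot Y[\tilde x].$$
Adding these inequalities, we obtain
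$$\tfrac\nu2|\Delta|\le|Y[\tilde x]-Y[x]|. \tag{4.4}$$

Put $\omega=|\tilde z(t_0)-z(t_0)|$. Near the two paths, the systems (2.2) differ only by the terms $-\theta_\pm\Delta_\pm$ in the adjoint equation. By Gronwall's inequality, $|\tilde z-z|\le2\omega$ for $|t-t_0|\le\ell$, and $|\tilde z-z|\le2(\omega+|\Delta|)$ for $|t-t_0|\le\ell+\eta$. Integrating the state equation across the two windows of length $\eta$, we find
$$|Y[\tilde x]-Y[x]|\le C\omega+CM\eta|\Delta|.$$
For small $c_1$, the last term is at most $\nu|\Delta|/4$. Together with (4.4), this proves (4.3).

*Volume.* For $|t-t_0|\le\ell$, the flow does not depend on $a$. Choose an $r$-net in this interval with at most $C/r$ points. Under (4.2), we have $|\psi|\le4Mr$ at one of these points. The flow preserves volume, so all possible points $z(t_0)$ lie in a set of measure at most $CM^dr^{d-1}$.

By (4.3), the relevant parameters $a\in\mathbb R^{2d}$ form a Lipschitz image of a subset of this $2d$-dimensional set. Thus, for every $F$,
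$$\operatorname{mes}\{a:F+h_a\in\mathcal A\}\le CK^Cr^{d-1}. \tag{4.5}$$

*Averaging.* By (F2), there is a ball of parameters, centered at zero and of radius $cK^{-C}$, on which $\|h_a\|_{\mathcal C}\le1$ and $\|h_a\|_{C^3}\le1$. The supremum of $e^{-\hat h_a}$ over this ball has a bounded second moment. Average (1.4) over the ball, and apply (4.5) and the Cauchy–Schwarz inequality:
$$\mathbb P(\mathcal A\cap\{K_n\ge K/2\})\le CK^Cr^{d-1}\,\mathbb P(K_n\ge K/2-1)^{1/2}.$$
Sum over the covering sets and over $K=2,4,8,\dots$. The series converges uniformly in $n$, because all moments of $K_n$ are bounded. This proves the first inequality.

*Two intervals.* Use $\max(K_n,K_m)$ in place of $K_n$, and localize in both intervals. The windows are disjoint. Take $a\in\mathbb R^{4d}$, let $\delta$ be the sum of the two variations, and take $N>\max(n,m)+3$. The proof of (4.3) now bounds $|\tilde a-a|$ by $C\nu^{-1}$ times the distance between the two pairs of phase points. These pairs lie in a product set of measure at most $CM^{2d}(rr')^{d-1}$. The averaging step is unchanged. ∎

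## § 5. The lower estimate and the proof of the theorem

As $F$ varies, the optimal trajectory may jump, and so it might miss a thin neighborhood of $\{\psi=0\}$. We therefore construct the trajectory first. We join it to the past and to the future at points where the value functions admit upper supporting paraboloids.

**Lemma 4.** *Let $w:\mathbb X\to\mathbb R$ satisfy* (2.6). *There are a compact set $\Gamma\subset\mathbb X$ of measure at least $c(M)>0$ and a continuous function $p$ on $\Gamma$, with $|p|\le\sqrt d$, such that*
$$w(x+y)\le w(x)+p(x)S(y)+\lambda|y|^2\qquad(x\in\Gamma,\ y\in\mathbb X). \tag{5.1}$$
*The constant $\lambda$ depends only on $d$.*

*Proof.* Regard $w$ as a periodic function; it is continuous by (2.6). Let $\Gamma$ consist of the points $x$ for which there is $p$, with $|p|\le\sqrt d$, such that
$$w(x+e)\le w(x)+pe+|e|^2/2\qquad(e\in\mathbb R^d).$$
This set is compact. The vector $p=p(x)$ must equal the slope in (2.6). Inequality (5.1) holds because $|S(y)-y|\le C|y|^2$ for the shortest lift of $y$.

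Let $x,x+e\in\Gamma$ and $|v|=|e|\le1$. Estimate $w(x+e+v)$ from above at $x$, and from below by two applications of (2.6). This gives $(p(x+e)-p(x))v\le(4M+2)|e|^2$. Hence $p$ is Lipschitz.

For any $\zeta\in\mathbb R^d$, a maximizer $x$ of $w(x)-|x-\zeta|^2/2$ satisfies $|x-\zeta|\le\sqrt d/2$, by periodicity. It belongs to $\Gamma$, with $p(x)=x-\zeta$. So the Lipschitz map $x\mapsto x-p(x)$ takes $\Gamma$ onto $\mathbb X$, and the measure bound follows. ∎

Fix $K$. Let $\mathcal G$ be the closure in $C^2_{\rm loc}([0,1]\times\mathbb X\times\mathbb R^d)$ of the set of integrands $g(n+t,x,u)$, over all $n\ge2$ and all $F$ with $K_n\le K$. By (G) and the Arzelà–Ascoli theorem, $\mathcal G$ is compact. Put $\Pi=\mathbb X\times\{|\psi|\le\sqrt d\}$.

**Lemma 5.** *Let $G^0\in\mathcal G$ and $z_-^0,z_+^0\in\Pi$. There are functions $h_0,\dots,h_{4d}\in C_c^\infty((0,1)\times\mathbb X)$, numbers $\rho,c>0$, and an open neighborhood $\mathcal O$ of $G^0$ in $\mathcal G$ with the following property.*

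*For each $G\in\mathcal O$ and $r\in[0,1]$ there is a compact set $Z\subset\mathbb X\times\mathbb R^d$ of measure at least $cr^{d-1}$. For every $z\in Z$ and every $z_\pm$ with $|z_\pm-z_\pm^0|<\rho$, there are $a\in\mathbb R^{4d}$, $|a|\le1$, and an extremal $(\gamma,\psi)$ of*
$$G_a=G+h_0+\sum_{j=1}^{4d}a_jh_j$$
*such that:*

*a) it equals $z_-,z,z_+$ at $t=0,\frac12,1$, respectively, and $|\dot\gamma|\le1/c$;*

*b) $|\psi(T)|\le r$ for some $T\in[\frac13,\frac23]$;*

*c) for every $T\in[\frac13,1]$ and every path $x=\gamma+y$ with square integrable velocity,*
$$\int_0^T\big[G_a(t,x,\dot x)-G_a(t,\gamma,\dot\gamma)\big]dt+\psi S(y)\Big|_0^T\le-(2\lambda+1)\max_{[0,T]}|y|^2-c\int_0^T|\dot y|^2dt. \tag{5.2}$$

*Proof. The reference extremal.* Choose a smooth curve $\gamma^*$ and put $\psi^*=-G^0_u(t,\gamma^*,\dot\gamma^*)$. We require that $(\gamma^*,\psi^*)$ equal $z_-^0,(0,0),z_+^0$ at $t=0,\frac12,1$, and that $\dot\psi^*(\frac12)=(1,0,\dots,0)$. This is possible because $u\mapsto G_u^0$ is a diffeomorphism: the requirements only prescribe finitely many derivatives of $\gamma^*$.

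Put
$$k=-\dot\psi^*-G_x^0(t,\gamma^*,\dot\gamma^*),\qquad h^*(t,x)=k(t)S(x-\gamma^*(t))-\Lambda D(x-\gamma^*(t)).$$
The function $k$ is continuous. For every $\Lambda$, the pair $(\gamma^*,\psi^*)$ is an extremal of $G^0+h^*$.

*The choice of $\Lambda$.* Write $\|h\|_*=\int_0^1\|h(t,\cdot)\|_{C^2}\,dt$. Let $(\gamma,\psi)$ be any extremal of $G+h^*+h$, where $G\in\mathcal G$, and suppose that
$$\|h\|_*\le1,\qquad|\gamma-\gamma^*|<\tfrac16,\qquad|\dot\gamma|<1+\max|\dot\gamma^*|. \tag{5.3}$$
For an integrand $Q$, define
$$\mathcal R[Q]=Q(t,x,\dot x)-Q(t,\gamma,\dot\gamma)-Q_x(t,\gamma,\dot\gamma)S(y)-Q_u(t,\gamma,\dot\gamma)S'(y)\dot y.$$
By (2.1), the left side of (5.2) for the integrand $G+h^*+h$ equals $\int_0^T\mathcal R[G+h^*+h]\,dt$.

If $Q$ does not depend on $u$, then $|\mathcal R[Q]|\le C\|Q(t,\cdot)\|_{C^2}|y|^2$. Strong concavity gives
$$G(t,x,\dot x)\le G(t,x,\dot\gamma)+G_u(t,x,\dot\gamma)\dot y-\frac{|\dot y|^2}{2C_0}.$$
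Since $\dot\gamma$ is bounded, it follows that
$$\mathcal R[G]\le C|y|^2+C|y||\dot y|-\frac{|\dot y|^2}{2C_0}\le C|y|^2-\frac{|\dot y|^2}{4C_0}.$$
Finally, the addition formula for the cosine and (5.3) give
$$\mathcal R[-D(\cdot-\gamma^*)]=-\sum_i\cos\big(2\pi(\gamma_i-\gamma_i^*)\big)\,(1-\cos2\pi y_i)\le-4|y|^2.$$

The left side of (5.2) is therefore at most
$$C\max_{[0,T]}|y|^2-\int_0^T\Big(\frac{|\dot y|^2}{4C_0}+(4\Lambda-C)|y|^2\Big)dt,$$
with $C$ independent of $\Lambda$. For $T\ge1/3$ we have $\max|y|^2\le3\int|y|^2+2\int|y||\dot y|$. Hence we can fix $\Lambda$ so large that (5.3) implies (5.2) with $c=1/(8C_0)$.

*Reaching the endpoints.* For $j\ge1$, take $h_j=k_j(t)S(x-\gamma^*(t))$ with smooth $k_j$. In the linearization of (2.2) along the reference extremal, $h_j$ contributes the term $-k_j$ to the $\psi$-equation.

This linear system is controllable on every interval by smooth compactly supported inputs. Indeed, suppose that a solution $(\alpha,\beta)$ of its adjoint system annihilates all inputs. Then $\beta=0$ on the interval. The equation for $\beta$ gives $\alpha H_{\psi\psi}=0$, so $\alpha=0$.

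For the integrand $G^0+h^*+\sum a_jh_j$, let $z(\cdot)$ be the extremal with $z(\frac12)=z$. By controllability, we can choose $2d$ functions $k_j$ supported in $(0,\frac13)$ and $2d$ supported in $(\frac23,1)$ so that the $C^1$ map
$$\Psi(z,a)=(z(0),z,z(1))$$
has an invertible derivative at the origin.

Take a small closed ball $\mathcal B$ about the origin on which $\Psi$ is a diffeomorphism onto its image. We also require that on $\mathcal B$ we have $|a|\le1$, $\|\sum a_jh_j\|_*\le1/2$, and the last two inequalities of (5.3). By Brouwer's theorem there is $\rho>0$ such that every continuous map sufficiently close to $\Psi$ on $\mathcal B$ covers the product of the closed $\rho$-balls about $z_-^0$, $(0,0)$ and $z_+^0$.

*Smoothing.* Since $\dot\psi_1^*(\frac12)=1$, there is $\rho'\in(0,\frac16)$ with the following property. Consider an extremal of $G^0+h^*$ through a point $(T,x,\psi)$ with $|T-\frac12|,|x|,|\psi|\le\rho'$. Throughout $|t-\frac12|\le\rho'$, it satisfies
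$$|z(t)|<\rho,\qquad\dot\psi_1(t)>\tfrac12. \tag{5.4}$$

Obtain $h_0$ from $h^*$ by replacing $k$ with a smooth uniform approximation and multiplying by a cutoff in $t$. The cutoff takes values in $[0,1]$ and equals $1$ outside small neighborhoods of $0$ and $1$. Then $h_0-h^*$ can be made arbitrarily small in the norm $\|\cdot\|_*$, and uniformly small in $C^2(\mathbb X)$ for $t\in[\frac13,\frac23]$.

Choose this approximation, and the neighborhood $\mathcal O$, sufficiently close. By continuous dependence of solutions, conditions (5.3) and (5.4) and the covering property then hold for $G_a$, for all $G\in\mathcal O$. This gives a) and c) whenever $|z|\le\rho$.

*The set $Z$.* On $[\frac13,\frac23]$ the flow does not depend on $a$. Define
$$Z=\Big\{z:\ |z|\le\rho,\ \min_{|T-1/2|\le\rho'}|\psi(T)|\le r\Big\}.$$
This set is compact, and b) holds on it.

Let $0<r\le\rho'$. Place the set $\{|x|\le\rho',|\psi|\le r\}$ at each of the times $\frac12+5jr$, $0\le j\le\rho'/(5r)$, and transport it to time $\frac12$. By (5.4), the resulting sets are disjoint and lie in $Z$. Each has measure at least $cr^d$, so $\operatorname{mes}Z\ge cr^{d-1}$. For $r>\rho'$ the bound follows by monotonicity. For $r=0$ it follows by intersecting the decreasing compact sets. ∎

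**Proposition 3.** *For every $\kappa>0$ there is $c(\kappa)>0$ such that*
$$\mathbb P(B\cap A_n(r))\ge c(\kappa)\,r^{d-1}$$
*whenever $n\ge2$, $r\in[0,1]$, $B\in\mathcal F_n$ and $\mathbb P(B)\ge\kappa$.*

*Proof.* Choose $K$ so that $\mathbb P(K_n>K)\le\kappa/4$ for all $n$. Cover the compact set $\mathcal G\times\Pi\times\Pi$ by finitely many of the product neighborhoods provided by Lemma 5.

Let $F\in\Omega_0$ and $K_n\le K$, and put $G=g(n+\cdot,\cdot,\cdot)$. Apply Lemma 4 to $w_n$ and to $b_{n+1}$. We obtain sets $\Gamma_-,\Gamma_+$ and slopes $p_-,p_+$. To each pair $(x_-,x_+)\in\Gamma_-\times\Gamma_+$ assign
$$z_-=(x_-,-p_-(x_-)),\qquad z_+=(x_+,p_+(x_+)).$$
One member of the finite cover contains $(G,z_-,z_+)$ for a set $\Gamma'$ of pairs of measure at least $c$. Use the functions $h_j$ and the set $Z$ of that member.

For $(x_-,x_+)\in\Gamma'$ and $z\in Z$, take $a$ and $\gamma$ from Lemma 5. Let $F_a$ be obtained by adding $(h_0+\sum a_jh_j)(t-n,x)$ to $F$. This changes neither $w_n$ nor $b_{n+1}$. Put
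$$I_a[x]=w_n(x(0))+\int_0^1G_a(t,x,\dot x)\,dt+b_{n+1}(x(1)).$$
Adding (5.2) and the two inequalities (5.1), we get
$$I_a[\gamma+y]-I_a[\gamma]\le-\max|y|^2-c\int_0^1|\dot y|^2dt. \tag{5.5}$$

Every finitely optimal trajectory for $F_a$ solves (3.1) with $N=n+1$. By (5.5), it coincides with $\gamma(\cdot-n)$ on $[n,n+1]$. Let $T$ be as in Lemma 5 b). Inequality (5.2), together with (5.1) for $w_n$, bounds the regret at horizon $n+T$ by
$$\sup_y\big(-\psi(T)S(y)-|y|^2\big)\le|\psi(T)|^2/4\le r^2.$$
Thus $F_a\in A_n(r)$.

Let $a,\tilde a$ be two parameters obtained in this way, with curves $\gamma$ and $\tilde\gamma=\gamma+y$. Adding their inequalities (5.5) gives
$$\max|y|^2+c\int_0^1|\dot y|^2dt\le C|\tilde a-a|\max|y|.$$
Hence $\max|y|+\|\dot y\|_{L^2}\le C|\tilde a-a|$. The velocities are bounded, so (2.1) gives the same bound for the $L^1$ norms of $\tilde\psi-\psi$ and of its derivative. It therefore holds for $\max|\tilde\psi-\psi|$ as well.

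Consequently $(x_-,x_+,z)$ is a Lipschitz function of $a$ on the set of these parameters, and its image is $\Gamma'\times Z$. Both spaces have dimension $4d$, so
$$\operatorname{mes}\{|a|\le1:F_a\in A_n(r)\}\ge cr^{d-1}. \tag{5.6}$$

For each member of the finite cover, apply (1.4) to $B\cap A_n(r)$ and average over $|a|\le1$. These shifts leave $B$ unchanged. By (F2), outside an event of probability $\kappa/4$, all the exponential factors are bounded below by a constant independent of $n$. Hence there is a part of $B$ of probability at least $\kappa/2$ on which this bound holds and (5.6) holds for at least one member. Summing over the members proves the proposition. ∎

*Proof of Theorem 1.* Existence of $u^0$ was shown in § 2, and uniqueness is Proposition 1.

Suppose that (2.3) converges. By Proposition 2 and the Borel–Cantelli lemma, almost surely only finitely many of the events $A_n^*(\sqrt{\varepsilon(n)})$ occur. This proves 2) for $u^0$ and $\psi^0$. Every other control has $\liminf R[u]>0$, by (1.3) and Proposition 1.

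Suppose that (2.3) diverges. Put $r_n=\sqrt{\varepsilon(n+1)}$ and let $n$ run over the positive multiples of $6$. By monotonicity, $\sum r_n^{d-1}=\infty$. We use the second moment method [5].

Let $B\in\mathcal F_N$ and $\mathbb P(B)\ge\kappa$. For any $N_1\ge N$, choose $N_2$ so that
$$\Sigma=\sum_{N_1\le n\le N_2}r_n^{d-1}\ge1.$$
Let $X$ count the events $A_n(r_n)$ that occur in this range. Propositions 2 and 3 give $\mathbb EX^2\le C\Sigma^2$ and $\mathbb E[X\mathbf 1_B]\ge c(\kappa)\Sigma$. By the Cauchy–Schwarz inequality,
$$\mathbb P(B\cap\{X>0\})\ge c(\kappa)^2/C.$$
Since $N_1$ is arbitrary, $B\cap\limsup A_n(r_n)$ satisfies the same bound. By Lemma 2, almost surely infinitely many of the events $A_n(r_n)$ occur. By uniqueness, they all concern the same control $u^0$. This proves 1). ∎

**Remark.** The proof uses the compactness of $\mathbb X$, the availability of all velocities, and the unbounded range of the Gaussian field. We make no claim about active control constraints or uniformly bounded noise.

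## § 6. Example

Put $s=d+6$. Let $\xi_k,\eta_k$, $k\in\mathbb Z^d$, be independent centered stationary Gaussian processes with spectral densities $(1+|k|^2+\omega^2)^{-s}$. For $\sigma>0$, put
$$F(t,x)=\sigma\sum_{k\in\mathbb Z^d}\big(\xi_k(t)\cos2\pi k\cdot x+\eta_k(t)\sin2\pi k\cdot x\big).$$
The Cameron–Martin space of this field on $\mathbb R\times\mathbb X$ is the Sobolev space $H^s$, with an equivalent norm. This gives (F2). The $H^m$ norm of $F$ over a unit time interval has a finite second moment when $m<s-(d+1)/2$. Choose such an integer $m>3+(d+1)/2$. Stationarity and the Sobolev embedding then give (F1).

Take $x_*=0$ and
$$g_0(x,u)=-\tfrac12|u|^2-D(x)+\beta u_1\cos2\pi x_1,\qquad\beta\in\mathbb R.$$
This integrand satisfies (G). Its last term is a total derivative, so it does not affect finite optimality.

First let $F\equiv0$. For $\beta=0$, the quantity $|u|^2/2-D(x)$ is constant along extremals, and hence $J[u](T)\le-T|u(0)|^2/2$. On the other hand, $W(0,0;T,y)$ is bounded below for $T\ge1$. A finitely optimal control therefore has $u(0)=0$, and so $u\equiv0$. There are two cases.

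1) If $\beta=0$, this control is optimal at every horizon. A strictly optimal control exists in every dimension.

2) If $\beta\ne0$, then $\psi\equiv(-\beta,0,\dots,0)$. By (2.5), the regret is bounded away from zero for $T\ge2$. By (1.3), there is not even a weakly uniformly overtaking optimal control.

Now add the field $F$, with any $\sigma>0$. The difference between the two cases disappears. For $d=1$, a strictly optimal control almost surely exists. For $d\ge2$, almost surely none exists. In the latter case, for each fixed $\alpha\in\mathbb R$, the inequality
$$R[u](T)\le\big(T(\ln T)^\alpha\big)^{-2/(d-1)}$$
can almost surely be met by a single control at arbitrarily large horizons if $\alpha\le1$, and almost surely cannot if $\alpha>1$.
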